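# Boosting is Consistent Exactly Until Noise Becomes Weakly Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting with the logistic loss is known to be consistent if it is stopped after $m^a$ rounds, where $m$ is the sample size and $a<1$. This paper replaces that sufficient condition with a necessary and sufficient one. Call a horizon $T_m$ *safe* if weighted votes can shatter only a vanishing fraction of a random sample at margins of order $T_m^{-1/2}$. Take any binary class of finite VC dimension and any threshold $S_m\to\infty$ with $S_m/m^2$ nonincreasing. Under the usual approximation assumption, boosting is Bayes consistent on noisy data at all horizons $o(S_m)$ if and only if all these horizons are safe for every marginal. The criterion depends on neither the loss nor the line search.

For a fixed marginal and an arbitrary binary class, safety implies Bayes consistency on noisy data and is equivalent to convergence of the training risk to the optimal risk. On separable data it suffices when steps are capped. Without a cap, the known range $a<1$ cannot be extended there.

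## 1. Introduction

Boosting minimizes a convex empirical risk over the span of a class of weak learners, one coordinate at a time. There is no penalty and no constraint, so protection against overfitting must come from stopping early.

Bartlett and Traskin (2007) proved that AdaBoost is consistent after $m^a$ rounds, for any $a\in(0,1)$ and any sufficiently rich binary class of finite VC dimension. Telgarsky (2013) proved the same for the logistic loss and its relatives, with unconstrained steps. These theorems give the same range for every weak class, and they do not say when consistency ends.

This paper determines when it ends, class by class. The deciding event is that a constant fraction of the sample satisfies the weak learning assumption, with edge of order $T^{-1/2}$, under *every* labeling.

### 1.1 Outline

Section 2 fixes notation, and Section 3 states the two main theorems. Section 4 treats separable distributions. Section 5 treats nonseparable ones and contains the converse, which is most of the work. Proofs are in the appendices.

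### 1.2 Related Work

Jiang (2004) showed that AdaBoost has some consistent stopping sequence. Lugosi and Vayatis (2004) and Biau and Cadre (2017) studied regularized variants. Zhang and Yu (2005) restricted the step sizes and gave a sufficient condition in terms of Rademacher complexity. The closest results are those of Bartlett and Traskin (2007) and Telgarsky (2013). The route from curvature to short steps to a norm bound of order $\sqrt t$ is theirs, and Lemma 4 is essentially the optimization argument of the former. I know of no earlier necessary and sufficient condition for general weak classes.

The shattering quantity used here is a sample version of the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran (2023), studied further by da Cunha, Larsen and Zou (2026). Sample-based criteria for uniform laws of large numbers go back to Vapnik and Chervonenkis (1971).

The converse borrows four ideas:

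- lifting a projection of a convex body by an odd continuous map (Vershynin, 2006);
- comparing greedy iterates with the one of smallest gradient (after Jones, 1987);
- the fact that a VC class cuts little of a fine partition (Adams and Nobel, 2012);
- drawing a distribution at random so that it is hard at infinitely many sample sizes (Antos and Lugosi, 1998).

## 2. Notation and Algorithm

Let $\mathcal X$ be a standard Borel space and $\mathcal H$ a nonempty class of Borel maps $\mathcal X\to\{-1,+1\}$. For measurability, assume that every member is the pointwise limit of a sequence from one countable subclass. Let $\mathcal F(B)$ be the set of finite linear combinations of weak learners whose coefficients have absolute sum at most $B$. Write $[z]_M$ for $z$ clipped to $[-M,M]$.

The sample $(x_i,y_i)_{i\le m}$ is drawn independently from a distribution $\mu$ with marginal $P$, and $\widehat{\mathbb E}$ is the sample average. A *loss* is a $C^2$ function $\ell:\mathbb R\to(0,\infty)$ with $\ell''>0$ and $\ell(-\infty)=0$. The logistic and exponential losses qualify. Telgarsky's nonseparable analysis also uses positivity of $\ell''$, through its constant $B_1$. Put
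$$\mathcal L(f)=\mathbb E\,\ell(-yf(x)),\qquad \widehat{\mathcal L}(f)=\widehat{\mathbb E}\,\ell(-yf(x)),\qquad \omega=\min_{[-2,2]}\ell''.$$

Let $\mathcal R(f)$ be the error of the classifier that predicts $+1$ where $f\ge0$. Let $\mathcal R_\star$ and $\bar{\mathcal L}$ be the infima of $\mathcal R$ and $\mathcal L$ over measurable functions. The distribution is *nonseparable* if $\mathcal R_\star>0$, equivalently $\bar{\mathcal L}>0$.

The class is *rich* for $\mu$ if $\inf_{\operatorname{span}\mathcal H}\mathcal L=\bar{\mathcal L}$. This is the approximation assumption of Bartlett and Traskin. For Lipschitz losses it follows from density of the span in $L^1(P)$ (Telgarsky, 2013, Appendix B).

### 2.1 Algorithm

Let $g(f)=\sup_{h\in\mathcal H}|\widehat{\mathbb E}\,\ell'(-yf)\,yh|$ be the size of the gradient. A *booster* is any measurable, possibly randomized, rule that produces $f_0=0$ and $f_t=f_{t-1}+\alpha_th_t$, with $\alpha_t\ge0$ and $h_t\in\pm\mathcal H$, such that
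$$\widehat{\mathcal L}(f_t)\le\widehat{\mathcal L}(f_{t-1})-c_0g_t^2,\qquad g_t:=g(f_{t-1}),\tag{1}$$
for a constant $c_0>0$.

Telgarsky's algorithm assumes $\ell''\le B_2$ and selects a learner whose correlation is at least $\rho g_t$. It then takes an exact line search, a Wolfe search, or any step from the correlation divided by $B_2$ up to the exact step. All three options satisfy (1) with $c_0=\rho^2/(6B_2)$ (Telgarsky, 2013, Appendix F). AdaBoost satisfies (1) with $c_0=1/2$, if an infinite step is replaced by a unit step.

A booster is *capped* if $\alpha_t\le\Lambda g_t$ always, for a constant $\Lambda$. Set $G^2=\ell(0)/c_0$. By (1) and Cauchy–Schwarz,
$$\sum_t g_t^2\le G^2,\qquad \sum_{t\le T}g_t\le G\sqrt T.\tag{2}$$

## 3. Consistency Statement and Analysis Sketch

A set $I\subseteq[m]$ is *$\gamma$-shattered* if for every $\tau\in\{\pm1\}^I$ some $f\in\mathcal F(1)$ has $\tau_if(x_i)\ge\gamma$ for all $i\in I$. Let $D_m(\gamma)$ be the largest size of such a set, and let
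$$d_P(m,\gamma)=\mathbb E\,D_m(\gamma)/m.$$
This is nonincreasing in $\gamma$.

**Definition.** A *horizon* is a sequence of positive integers $T_m\to\infty$. It is *safe for $P$* if $d_P(m,\epsilon/\sqrt{T_m})\to0$ for every $\epsilon>0$.

**Theorem 1.** Fix a loss, a booster, and a class $\mathcal H$ of finite VC dimension. Let $S_m\to\infty$, with $S_m/m^2$ eventually nonincreasing. The following are equivalent.

1. Every horizon $T_m=o(S_m)$ is safe for every marginal.
2. For every horizon $T_m=o(S_m)$ and every nonseparable $\mu$ for which $\mathcal H$ is rich, $\mathcal R(f_{T_m})\to\mathcal R_\star$ almost surely.
3. For every horizon $T_m=o(S_m)$ and every marginal, $\mathcal R(f_{T_m})\to\mathcal R_\star$ in probability whenever the labels are those of a single weak learner, flipped independently at a fixed rate in $(0,1/2)$.

Statement 1 mentions only $\mathcal H$. The thresholds for Bayes consistency are therefore the same for all losses and all boosters. In particular, each VC class has a critical exponent
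$$a_\star=\sup\{a\in(0,2]:\ \lceil m^a\rceil\text{ is safe for every marginal}\}.$$
For $a<a_\star$, stopping after $\lceil m^a\rceil$ rounds is consistent in the sense of statement 2. For $a_\star<a\le2$, every booster is inconsistent on some distribution at some horizon $o(m^a)$.

The second theorem fixes the marginal and the horizon. It needs neither finite VC dimension nor a growth condition.

**Theorem 2.** Fix a loss, a booster, a class $\mathcal H$, a marginal $P$, and a horizon $T_m$.

1. Suppose $T_m$ is safe for $P$, $\mu$ has marginal $P$, and $\mathcal H$ is rich for $\mu$. Suppose also that $\mu$ is nonseparable or the booster is capped. Then for every horizon $t_m\le T_m$, almost surely
$$\max_{t_m\le t\le T_m}\Big(\mathcal R(f_t)-\mathcal R_\star+\big|\widehat{\mathcal L}(f_t)-\bar{\mathcal L}\big|\Big)\to0.$$
Any iterate of least training error among $f_1,\dots,f_{T_m}$, which is what Telgarsky's algorithm returns, also has error tending to $\mathcal R_\star$ almost surely.
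2. Suppose $T_m$ is not safe for $P$, and the labels are fair coins. Then for some $\xi>0$, we have $\Pr[\widehat{\mathcal L}(f_{T_m})\le\bar{\mathcal L}-\xi]\to1$ along a subsequence.

Known complexity bounds give sufficient conditions for safety. If $I$ is $\gamma$-shattered, then $\gamma|I|\le\sup_h|\sum_{i\in I}\tau_ih(x_i)|$ for every $\tau$. Averaging over uniform signs and using Jensen's inequality gives
$$d_P(m,\gamma)\le\frac{\mathrm{Rad}_m}{\gamma},\qquad \mathrm{Rad}_m:=\frac1m\mathbb E\sup_h\Big|\sum_{i\le m}\sigma_ih(x_i)\Big|.\tag{3}$$
Hence every $P$-Glivenko–Cantelli class has a safe horizon. For a VC class, $\mathrm{Rad}_m=O(m^{-1/2})$, which covers the earlier range $a<1$. In VC dimension $V$, the bound $D_m(\gamma)=O(\gamma^{-2V/(V+1)})$ of Alon et al. (2023) gives $a_\star\ge1+1/V$.

Such worst-case bounds cannot characterize consistency. On a countable space, for instance, a sample has $o(m)$ distinct points in expectation. Every horizon is then safe, whatever the $\gamma$-VC dimension.

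Sufficiency follows from keeping the iterates in $\mathcal F(O(\sqrt T))$ and proving uniform convergence there. The converse has three obstacles. Votes that shatter part of a sample may be enormous on the rest. An arbitrary booster need not find these votes. Finally, a predictor may fit noise on a set of negligible probability and still classify well. Sections 5.2 and 5.3 deal with them.

## 4. The Separable Case ($\bar{\mathcal L}=0$)

For capped boosters, two lemmas suffice. Both hold for every distribution.

**Lemma 3.** Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz, with $\psi(z)=\psi([z]_M)$ for some $M>0$. Let $\epsilon>0$. There is $\xi=\xi(\psi,\epsilon)>0$ such that, if $m\ge1/\xi$ and $d_P(m,\xi/B)\le\xi$, then with probability at least $1-e^{-\xi m}$,
$$\sup_{f\in\mathcal F(B)}\big|(\widehat{\mathbb E}-\mathbb E)\psi(yf)\big|\le\epsilon.$$

**Lemma 4.** If $t\ge1$ and $\alpha_s\le\Lambda g_s$ for $s\le t$, then every $u\in\mathcal F(B)$ satisfies
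$$\widehat{\mathcal L}(f_t)\le\widehat{\mathcal L}(u)+\frac{G(B+\Lambda G)}{\sqrt{\ln(t+1)}}.$$

With neither noise nor a cap, a few badly misclassified examples can justify very long steps. The next result shows that Telgarsky's theorem is false at $a=1$. The horizon $m$ is safe because $a_\star>1$, so the last hypothesis of Theorem 2(1) cannot be dropped.

**Proposition 5.** There are a class of finite VC dimension with dense span and a separable distribution with the following property. Along a subsequence of sample sizes, with probability tending to one, Telgarsky's algorithm with the logistic loss and $\rho=1/20$ has a valid run in which $f_m$ has least training error among $f_1,\dots,f_m$, yet $\mathcal R(f_m)\ge1/30$.

## 5. The Nonseparable Case ($\bar{\mathcal L}>0$)

Constants in this section may depend on $\ell$ and $c_0$.

### 5.1 Curvature

Given $\Lambda$ and $T$, call $f=f_{t-1}+ah_t$ a *tame point* if $t\le T$, $0\le a\le\min(\alpha_t,\Lambda g_t)$, and $\alpha_s\le\Lambda g_s$ for all $s<t$. By convexity and (2), a tame point satisfies
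$$\widehat{\mathcal L}(f)\le\widehat{\mathcal L}(f_{t-1})\le\ell(0),\qquad f\in\mathcal F(\Lambda G\sqrt T).\tag{4}$$

**Lemma 6.** If $\widehat{\mathbb E}\,\ell''(-yf)\ge3/\Lambda$ at every tame point, then $\alpha_t\le\Lambda g_t$ for all $t\le T$.

Noise supplies this curvature up to any safe horizon.

**Lemma 7.** For each $r>0$ there are $\Lambda,\xi>0$ with the following property. If $\mathcal R_\star\ge r$, $m\ge1/\xi$ and $d_P(m,\xi/\sqrt T)\le\xi$, then with probability at least $1-e^{-\xi m}$, we have $\alpha_t\le\Lambda g_t$ for all $t\le T$.

### 5.2 Fitting Noise

Call a labeled sample *$(\nu,B)$-fittable* if for every $Z\subseteq[m]$ with $|Z|\le\nu m$ there is $f\in\mathcal F(B)$ such that
$$f(x_i)=0\ \ (i\in Z),\qquad \widehat{\mathbb E}f^2\le1,\qquad \widehat{\mathbb E}\,yf\ge\nu.$$
Unlike shattering, this controls $f$ on the whole sample. The Borsuk–Ulam theorem leads from one to the other.

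**Lemma 8.** For each $\delta\in(0,1]$ there is $\nu>0$ with the following property. Fix points with $D_m(\gamma)\ge\delta m$, and draw independent labels with $|\mathbb Ey_i|\le\nu$. Then the sample is $(\nu,1/\gamma)$-fittable with probability $1-o(1)$ as $m\to\infty$, uniformly over these choices.

On a fittable sample, the gradient is large at every function that is small on most examples. No booster can then remain near zero.

**Proposition 9.** For each $\epsilon>0$ there is $\xi>0$ with the following property. If $d_P(m,\epsilon/\sqrt T)\ge\epsilon$ and $|\mathbb E[y\mid x]|\le\xi$, then $\widehat{\mathcal L}(f_T)\le\ell(0)-\xi$ with probability $1-o(1)$, uniformly over $T$ and $\mu$.

### 5.3 From Training Risk to Classification Error

To make overfitting harmful, $P$ is replaced by a marginal that consists, for infinitely many $m$, of $m$ tight clusters. A vote of norm $o(m)$ is nearly constant on most clusters. Fitting a noisy example then misclassifies its cluster.

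**Proposition 10.** Let $\mathcal H$ have VC dimension $V<\infty$, and let $S_m$ be as in Theorem 1. Suppose some horizon $T_m=o(S_m)$ is unsafe for some $P$. Then there are $\delta>0$, a marginal $Q$, and an infinite set of sample sizes $m$ along which both of the following hold.

1. $d_Q(m,\gamma_m)\ge\delta$ for some $\gamma_m$ with $\gamma_m^{-2}=o(S_m)$.
2. $Q$ is an average of $m$ probability measures $Q_1,\dots,Q_m$, depending on $m$, with the following property. Draw independently a group of $m+1$ points from each. With probability tending to one, every $h\in\mathcal H$ is constant on all but at most $V$ groups.

Theorem 1 makes no claim about thresholds beyond $m^2$. There the norm of a vote may exceed the number of clusters.

## Appendix A. Cited Results

Besides textbook facts, the proofs use the following results. Here $C,c>0$ are absolute constants, and $|\cdot|$ is the Euclidean norm.

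**Entropy** (Mendelson and Vershynin, 2003, Theorem 1). Consider a class of $[-1,1]$-valued functions on a finite probability space. Say that it *$s$-shatters* a set if there are levels $b_i$ on that set such that every pattern of constraints $f(i)\le b_i$ or $f(i)\ge b_i+s$ is realized. For $r\in(0,1)$, the class has an $L^2$ cover of radius $r$ and size at most $(2/r)^{Ck}$, where $k$ is the largest size of a $cr$-shattered set.

**Gaussian matrices** (Gordon, 1988). Let $U\subseteq\mathbb R^m$ be a nonempty compact set of unit vectors. Let $\Gamma\in\mathbb R^{n\times m}$ and $\zeta\in\mathbb R^m$ be standard Gaussian. Then
$$\mathbb E\min_{u\in U}|\Gamma u|\ge \frac n{\sqrt{n+1}}-\mathbb E\max_{u\in U}\langle\zeta,u\rangle.$$

**Convex concentration** (Talagrand, 1996). A convex $1$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its mean by more than $s$ with probability at most $Ce^{-cs^2}$.

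**Relative deviations** (a consequence of Boucheron et al., 2005, Theorem 5.1). Suppose a family of sets has at most $s$ traces on any $2n$ points. With probability at least $1-\delta$, each member $A$ contains at most $2n\Pr(A)+C\ln(4s/\delta)$ of $n$ i.i.d. points.

**Calibration** (Bartlett et al., 2006, Theorems 1 and 2). For a loss as above and $\epsilon>0$, there is $\epsilon'>0$ such that $\mathcal L(f)\le\bar{\mathcal L}+\epsilon'$ implies $\mathcal R(f)\le\mathcal R_\star+\epsilon$.

## Appendix B. Deferred Material from Section 4

### B.1 Proof of Lemma 3

Suppose the class $\{[f]_M/M:f\in\mathcal F(B)\}$ $cr$-shatters $I$, with witnesses $f_\tau$. Clipping is monotone and $1$-Lipschitz, so $\tau_i(f_\tau-f_{-\tau})(x_i)\ge cMr$ on $I$. Since $(f_\tau-f_{-\tau})/(2B)\in\mathcal F(1)$, we get $|I|\le D_m(cMr/(2B))$.

By symmetrization, the entropy bound, the maximal inequality for finite classes, and Jensen's inequality, the expected supremum is at most
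$$2\operatorname{Lip}(\psi)Mr+2\|\psi\|_\infty\sqrt{2C\,d_P\!\Big(m,\frac{cMr}{2B}\Big)\ln\frac2r+\frac{2\ln2}m}.$$
Choose $r$, and then $\xi\le cMr/2$, so small that this is at most $\epsilon/2$. McDiarmid's inequality gives the probability bound, after a further decrease of $\xi$. ∎

### B.2 Proof of Lemma 4

For $s\le t$, monotonicity, convexity and (2) give
$$\widehat{\mathcal L}(f_t)-\widehat{\mathcal L}(u)\le\widehat{\mathcal L}(f_{s-1})-\widehat{\mathcal L}(u)\le g_s(B+\Lambda G)\sqrt s.$$
If the left side is positive, square, divide by $s$, and sum over $s\le t$. Then use (2) and $\sum_{s\le t}1/s\ge\ln(t+1)$. ∎

### B.3 Proof of Proposition 5

**An auxiliary class.** Let $\mathcal Z=\prod_{i\ge1}\mathbb F_{q_i}^2$ and $K_i=\prod_{k\le i}q_k^2$. Choose the primes $q_i$ so large that $K_{i-1}\le\ln K_i$. Consider the sets $A$ obtained by fixing the first $i-1$ coordinates and requiring the $i$th to lie on a given affine line. Let $\mathcal G$ consist of the constants $\pm1$ and the functions $\pm(2\mathbf 1_A-1)$.

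These sets have VC dimension at most 3. Indeed, in a finite set of at least two points, choose two that differ in the first coordinate on which the set is not constant. At most two traces contain both: the whole set, and the trace of the line through them.

Let $\phi:\mathbb F_q^2\to[-1,1]$ have mean zero, and write $\phi(l)$ for its sum on a line $l$. Counting lines through a point gives
$$\phi=\frac1q\sum_l\phi(l)\mathbf 1_l,\qquad \sum_l\phi(l)^2=q\sum_z\phi(z)^2\le q^3.$$
There are $q^2+q$ lines, so these coefficients have absolute sum at most $2q^{3/2}$. The constant $1$ is the sum of $q$ parallel lines. Hence every $[0,1]$-valued function of the first $i$ coordinates is a nonnegative combination of at most $2K_i$ members of $\mathcal G$, with coefficient sum at most $3K_i^{3/4}\ln K_i$.

**The instance.** Let $\mathcal X$ be the disjoint union of $\mathcal Z$ and atoms $0,1,2,\dots$. A weak learner $(\varphi,j)$, with $\varphi\in\mathcal G$ and $j\ge0$, equals $\varphi$ on $\mathcal Z$, $+1$ on atoms $0,\dots,j$, and $-1$ on later atoms. This class has finite VC dimension. Its closed span in $L^1$ contains the indicators of all cylinders and all atoms, so the span is dense.

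All labels are $+1$. Give $\mathcal Z$ mass $1/10$, spread uniformly. Give atom $j\ge1$ mass $p_j=10^{-4}(0.45)^j$, and atom $0$ the remainder. The atoms after $j\ge1$ have total mass $9p_j/11$.

Take $m=10K_i$ and $J=\lceil0.8\log_2m\rceil$. For large $i$, we have $m^{-0.93}\le p_J\le m^{-0.9}$. With probability tending to one, the following hold.

- Uniformly for $j\le J$, the empirical masses of atom $j$ and of its tail are $1+o(1)$ times their true masses (Chernoff's bound).
- The union $U$ of the depth-$i$ cylinders containing no example has mass $1/(10e)+o(1)>1/30$ (each has mass $1/m$; use McDiarmid's inequality).

**The run.** Phase $j$ uses learners $(\varphi,j)$.

- Phase $0$ is one step of length $7$ with $\varphi=1$.
- Phase $j$, for $1\le j\le J-2$, is one step of length $2^{j+1}$ with $\varphi=1$.
- Phase $J-1$ is two steps of length $2^{J-1}$, with $\varphi=1$ and then $\varphi=-1$.

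By induction, all atoms from $j$ onward have value $-3-2^{j+1}$ at the start of phase $j\ge1$. At the start of phase $J$, the value on $\mathcal Z$ is $3+2^J$.

For phase $J$, write $-2(\ln m)\mathbf 1_U=\sum_ka_k\varphi_k$ as above. For each $k$, take a step of length $a_k+m^{-1/4}$ with $\varphi_k$, then one of length $m^{-1/4}$ with $-\varphi_k$. These steps have total length $O(m^{3/4}\ln^2m)=o(2^J)$, and fewer than $m/2$ rounds have now been used. Spend the remaining rounds on equal steps with $\varphi=-1$, of total length $3+2^J-\ln m$. Each has length at least $m^{-1/4}$. The whole phase has length at most $2^{J+1}$.

**Validity.** Give an example $x$ the weight $\ell'(-f(x))/m$, and let $W\le1$ be the total weight, so that $g(f)\le W$. We claim that at every point of every step, the weight where the chosen learner is wrong is at most $0.9$ times the weight where it is right.

In phase $0$, the wrong weight is below $10^{-4}$, while atom $0$ has weight at least $0.8\,\ell'(-7)>7\cdot10^{-4}$. In phase $j\ge1$, atom $j$ has value at most $-3$ and hence weight at least $(0.95-o(1))p_j$. Later atoms have weight at most $(9/11+o(1))p_j$. From phase $J-1$ on, the examples in $\mathcal Z$ have value at least $\ln m$, so their weight is at most $1/m=o(p_J)$. This proves the claim.

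Each learner therefore has correlation at least $W/19\ge\rho g_t$, and each step is shorter than the exact step. Since $B_2=1/4$, it remains to check that each step is at least $4W$. Before phase $J$, all steps are at least $4$. During phase $J$, the atoms before $J-1$ have value at least $2^J-3$, so $W=O(p_J)=o(m^{-1/4})$.

**Conclusion.** Each of $f_1,\dots,f_m$ misclassifies all atoms from $J$ onward, and $f_m$ misclassifies no other example. So $f_m$ has least training error. But $f_m=-\ln m$ on $U$. ∎

## Appendix C. Deferred Material from Section 5

### C.1 Proof of Lemma 6

Let $t\le T$ be the first round with $\alpha_t>\Lambda g_t$, and put $\phi(a)=\widehat{\mathcal L}(f_{t-1}+ah_t)$. Since $h_t^2=1$, the derivative $\phi''(a)$ is the sample average of $\ell''$ at $f_{t-1}+ah_t$.

If $g_t=0$, strict convexity and (1) force $\alpha_t=0$, a contradiction. Otherwise take $a=\Lambda g_t$. The segment up to $a$ consists of tame points, so (4) gives
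$$0\ge\phi(a)-\phi(0)\ge-g_ta+\frac{3a^2}{2\Lambda}=\frac{g_ta}2>0,$$
again a contradiction. ∎

### C.2 Proof of Lemma 7

Choose $M\ge1$ with $\ell(M)\ge4\ell(0)/r$, and define $\Lambda$ by $3/\Lambda=(r/4)\min_{[-M,M]}\ell''$. Apply Lemma 3 with $\psi(z)=\min(1,(1-z)_+)$, accuracy $r/2$, and $B=\Lambda G\sqrt T$. Its hypothesis holds if $\xi$ is small enough.

Since $\mathbb E\psi(yf)\ge r$, on the resulting event every tame point has $yf<1$ on at least a fraction $r/2$ of the sample. By (4), it has $yf<-M$ on at most a fraction $r/4$. So $|f|\le M$ on at least a fraction $r/4$, and Lemma 6 applies. ∎

### C.3 Proof of Lemma 8

**An odd map.** Let $I$ be $\gamma$-shattered, with $k=|I|\ge\delta m$. Choose $f_\tau\in\mathcal F(1/\gamma)$ with $\tau_if_\tau(x_i)\ge1$ on $I$. Replacing $f_\tau$ by $(f_\tau-f_{-\tau})/2$, we may assume $f_{-\tau}=-f_\tau$. For $z\in[-1,1]^I$, put
$$f_z=\sum_\tau f_\tau\prod_{i\in I}\frac{1+\tau_iz_i}2\in\mathcal F(1/\gamma).$$
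This is odd and continuous in $z$, and $|f_z(x_i)|\ge1$ whenever $|z_i|=1$.

Let $j=\lfloor k/2\rfloor$. Choose vectors $w_i\in\mathbb R^{j+1}$, for $i\in I$, any $j+1$ of which are linearly independent. By compactness they can be scaled so that every unit vector $e$ has $|\langle w_i,e\rangle|<1$ for at most $j$ indices. Define
$$z_i(e)=[\langle w_i,e\rangle]_1,\qquad v(e)=(f_{z(e)}(x_i))_{i\le m}.$$
Then $v$ is odd and continuous on the $j$-sphere, and $|v(e)|^2\ge k-j\ge\delta m/2$.

**Gaussian width.** Let $n=\lfloor k/4\rfloor$, and fix $Z$ with $|Z|\le n$. Let $U_Z$ be the compact set of vectors $v(e)/|v(e)|$ that vanish on $Z$. Since $n+|Z|\le j$, the Borsuk–Ulam theorem shows that $U_Z$ meets the kernel of every $n\times m$ matrix. For large $m$, Gordon's inequality therefore gives
$$\mathbb E F_Z(\zeta)\ge \frac n{\sqrt{n+1}}\ge\frac{\sqrt{\delta m}}3,\qquad F_Z(w):=\max_{u\in U_Z}\langle w,u\rangle.$$
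The function $F_Z$ is convex, positively homogeneous and $1$-Lipschitz.

**From Gaussians to labels.** Choose $M$ with $\mathbb E(|\zeta_1|-M)_+^2\le\delta/36$. Then $\mathbb EF_Z([\zeta]_M)\ge\sqrt{\delta m}/6$. Random rounding makes $[\zeta]_M/M$ the conditional mean of a uniform sign vector $\sigma$. By Jensen's inequality,
$$\mathbb EF_Z(\sigma)\ge3\beta\sqrt m,\qquad \beta:=\frac{\sqrt\delta}{18M}.$$

Couple $y$ and $\sigma$ so that $\Pr[y_i\ne\sigma_i]\le\nu/2$. Then $\mathbb E|y-\sigma|\le\sqrt{2\nu m}$, so $\mathbb EF_Z(y)\ge2\beta\sqrt m$ if $\nu\le\beta^2/2$. By convex concentration, $F_Z(y)\ge\beta\sqrt m$ except with probability $Ce^{-c\beta^2m}$.

There are at most $(e/\nu)^{\nu m}$ sets of size at most $\nu m$. For small $\nu$, a union bound gives the same conclusion for all of them, with probability $1-o(1)$.

Finally, let $u$ attain $F_Z(y)$. Then $\sqrt{\delta m/2}\,u$ is the vector of values of some $f\in\mathcal F(1/\gamma)$. This function vanishes on $Z$, and has $\widehat{\mathbb E}f^2=\delta/2$ and $\widehat{\mathbb E}\,yf\ge\beta\sqrt{\delta/2}$. Take $\nu\le\beta\sqrt{\delta/2}$. ∎

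### C.4 Proof of Proposition 9

Changing one point changes $D_m$ by at most one. By McDiarmid's inequality, $D_m(\epsilon/\sqrt T)\ge\epsilon m/2$ with probability $1-o(1)$. Take $\nu$ from Lemma 8 with $\delta=\epsilon/2$, and require $\xi\le\nu$. The sample is then $(\nu,\sqrt T/\epsilon)$-fittable with probability $1-o(1)$.

Fix such a sample, and suppose $\widehat{\mathcal L}(f_T)>\ell(0)-\xi$. Then $\sum_{t\le T}g_t^2\le\xi/c_0$. We derive a contradiction when $\xi$ is small in terms of $\epsilon,\ell,c_0$.

**The steps are short.** Define
$$b(z,w)=\ell(z)-\ell(w)-\ell'(w)(z-w)=\int_w^z(z-v)\ell''(v)\,dv\ \ge 0.$$
Then $b(0,w)\ge\frac\omega2\min(|w|,1)^2$. Also $b(z,w)\ge\omega/2$ whenever the interval between $z$ and $w$ contains a unit subinterval of $[-2,2]$.

Set $\Lambda=6/\omega$, and let $f$ be a tame point in round $t$. Choose $s\le t$ minimizing $g_s$, and put $q=f_{s-1}$. For $v\in\{0,f\}$ we have $v-q\in\mathcal F(\Lambda\sum_{r\le t}g_r)$. Hence
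$$\widehat{\mathbb E}\,b(-yv,-yq)\le\widehat{\mathcal L}(v)-\widehat{\mathcal L}(q)+g_s\Lambda\sum_{r\le t}g_r\le(1+\Lambda/c_0)\xi.\tag{5}$$

At an example where $|f|>2$, one of these two divergences is at least $\omega/2$: take $v=0$ if $|q|\ge1$, and $v=f$ otherwise. For small $\xi$, it follows that $|f|\le2$ on at least half the sample. So $\widehat{\mathbb E}\,\ell''(-yf)\ge\omega/2=3/\Lambda$. By Lemma 6, $f_T$ is tame.

**The smallest gradient is large.** Now take $f=f_T$, so that $g_s\le\sqrt{\xi/(c_0T)}$. Choose $\eta\in(0,1]$ such that $|\ell'(z)-\ell'(0)|\le\nu\ell'(0)/2$ for $|z|\le\eta$. By (5) with $v=0$, the set $Z=\{i:|q(x_i)|>\eta\}$ has size at most $\nu m$ when $\xi$ is small.

Let $u$ be the function that fittability provides for this $Z$. Then
$$\frac1\epsilon\sqrt{\frac\xi{c_0}}\ \ge\ \frac{\sqrt T}\epsilon g_s\ \ge\ \widehat{\mathbb E}\,\ell'(-yq)\,yu\ \ge\ \ell'(0)\nu-\frac{\nu\ell'(0)}2\,\widehat{\mathbb E}|u|\ \ge\ \frac{\nu\ell'(0)}2.$$
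This is false for small $\xi$. ∎

### C.5 Proof of Proposition 10

Identify $\mathcal X$ with a Borel subset of $\{0,1\}^{\mathbb N}$. Since $T_m$ is unsafe, there is $\epsilon>0$ with
$$d_P(N,\epsilon/\sqrt{T_N})\ge\epsilon\quad\text{for infinitely many }N.\tag{6}$$

**Tight groups are rarely split together.** Fix $m$. An *$n$-group* is obtained by drawing a prefix of length $n$ from $P$, and then $m+1$ independent points from $P$ conditioned on that prefix. Say that $h$ *splits* a group if it is not constant on it. Let $\pi(m,n)$ be the probability that some single $h$ splits each of $V+1$ independent $n$-groups. We claim that
$$\pi(m,n)\to0\quad\text{as }n\to\infty.\tag{7}$$

A fixed $h$ splits an $n$-group with probability at most $m\|h-\mathbb E[h\mid\text{prefix}]\|_{L^1(P)}$. This tends to zero by martingale convergence. The convergence is uniform in $h$, because VC classes are totally bounded in $L^1(P)$.

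Take $k$ independent groups, and let $n$ be so large that each splitting probability is at most $1/k$. Below, $C$ depends only on $m$ and $V$. By Sauer's lemma, the collection of groups split by $h$ takes at most $Ck^V$ values as $h$ varies. By relative deviations, with probability at least $1-1/k$ all these collections have size at most $C\ln k$. Choosing $V+1$ of the $k$ groups at random gives
$$\limsup_n\pi(m,n)\le\frac1k+Ck^V\Big(\frac{C\ln k}k\Big)^{V+1}.$$
Letting $k\to\infty$ proves (7).

**A random marginal.** We will choose branching numbers $k_j$ and lengths $0=n_0<n_1<\cdots$. Consider the tree in which each node at depth $j-1$ has $k_j$ children. It has $m_j=k_1\cdots k_j$ nodes at depth $j$. Give the root the empty word. Each node at depth $j$ independently extends its parent's word to length $n_j$, using the conditional law under $P$.

Every fixed infinite branch spells a point with law $P$. Given all the words, let $Q$ be the law of the point spelled by a uniformly random branch. Let $Q_v$ be the same law for branches through the node $v$. By Fubini's theorem, $Q(\mathcal X)=1$ almost surely. Also, $Q$ is the average of the $Q_v$ at any one depth.

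Suppose the parameters through depth $j-1$ are fixed. Call a prefix of length $n_{j-1}$ with positive $P$-mass a *cell*, and let $p$ be the least mass of a cell. For a large $N$ satisfying (6), set
$$k_j=\Big\lfloor\frac{pN}{2m_{j-1}}\Big\rfloor,\qquad m=m_j,\qquad \gamma_m=\frac\epsilon{\sqrt{T_N}}.$$
As $N\to\infty$, we have $N/m\to2/p$, and eventually $S_N\le(N/m)^2S_m$. Since $T_N=o(S_N)$, we may take $N$ so large that:

- $\gamma_m^{-2}\le S_m/j$;
- $k_j\ge2^j(m_{j-1}+1)^3$;
- with probability at least $1-\epsilon/3$, a $P$-sample of size $N$ has between $P(A)N/2$ and $2P(A)N$ points in every cell $A$.

Then use (7) to choose $n_j>n_{j-1}$ with $(m/p)^{V+1}\pi(m,n_j)\le2^{-j}$.

**The second property.** Draw $m+1$ random branches through each node at depth $j$. Except with probability $(m+1)^3/k_{j+1}\le2^{-j}$, they all pass through distinct children. Condition on such a choice of branches and on the words through depth $j-1$.

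The $m$ resulting groups are independent. Each is an $n_j$-group conditioned on an event of probability at least $p$. So the probability that some $h$ splits $V+1$ of them is at most $(m/p)^{V+1}\pi(m,n_j)\le2^{-j}$.

Thus the failure probabilities in property 2, averaged over the words, are summable in $j$. For almost every choice of words, they tend to zero.

**The first property.** Draw one point $z_v$ from each $Q_v$ at depth $j$. Given the words through depth $j-1$, these points are independent, and $z_v$ has law $P$ conditioned on the cell of its parent.

The same joint law can be generated as follows. Draw a $P$-sample of size $N$, independently of those words, conditioned on the event in the third bullet above. Each cell then contains at least $pN/2\ge m$ sample points. Assign to each $v$ a uniformly chosen sample index in its parent's cell, without replacement.

Let $I$ be a largest $\gamma_m$-shattered set in this sample. Even after the conditioning, $\mathbb E|I|\ge2\epsilon N/3$. The parent's cell has law $P$, and a cell $A$ contains at most $2P(A)N$ points. So the index assigned to $v$ lies in $I$ with probability at least $\mathbb E|I|/(2N)\ge\epsilon/3$. Subsets of shattered sets are shattered. Hence the points $z_v$ contain a $\gamma_m$-shattered set of expected size at least $\epsilon m/3$.

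A $Q$-sample of size $m$ can be generated by choosing $m$ nodes uniformly and independently, using $z_v$ at the first visit to $v$ and new draws from $Q_v$ at later visits. Each node is visited with probability at least $1/2$, independently of the points $z_v$. So $d_Q(m_j,\gamma_{m_j})$ has expectation at least $\epsilon/6$ over the words.

By the reverse Fatou lemma, its limit superior is at least $\epsilon/6$ with positive probability. Fix words for which this and the second property both hold. Take $\delta=\epsilon/7$ and pass to a subsequence. ∎

## Appendix D. Proof of Consistency and of Its Converse

### D.1 Proof of Theorem 2

**Part 1.** Either by the cap, or by Lemma 7 and Borel–Cantelli, there is $\Lambda$ such that almost surely, for all large $m$, we have $\alpha_t\le\Lambda g_t$ for all $t\le T_m$. All these iterates then lie in $\mathcal F(\Lambda G\sqrt{T_m})$.

Fix $\epsilon>0$. The statements below hold almost surely for all large $m$. By richness, some $u\in\operatorname{span}\mathcal H$ has $\mathcal L(u)\le\bar{\mathcal L}+\epsilon$. It is bounded, so Hoeffding's inequality gives $\widehat{\mathcal L}(u)\le\bar{\mathcal L}+2\epsilon$. By Lemma 4 there is a constant $t_0$ such that $\widehat{\mathcal L}(f_t)\le\bar{\mathcal L}+3\epsilon$ for $t_0\le t\le T_m$.

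Choose $M>0$ with $\ell(-M)\le\epsilon$. Clipping at $M$ increases each loss by at most $\epsilon$. By safety, Lemma 3 applies to $\psi(z)=\ell(-[z]_M)$ and gives, for the same $t$,
$$\bar{\mathcal L}\le\mathcal L([f_t]_M)\le\widehat{\mathcal L}([f_t]_M)+\epsilon\le\widehat{\mathcal L}(f_t)+2\epsilon\le\bar{\mathcal L}+5\epsilon.$$
Clipping preserves signs. So calibration, with $\epsilon\to0$ along a sequence, proves the displayed convergence.

The same argument covers an iterate of least training error whenever its index is at least $t_0$. Otherwise, its sign and that of $f_{t_0}$ are both Boolean functions of $t_0$ weak learners. The VC dimension of $\mathcal H$ on the sample is at most $D_m(1)$, and safety gives $d_P(m,1)\to0$. By Sauer's lemma and Jensen's inequality, the logarithm of the number of traces of these Boolean functions has expectation $o(m)$.

Symmetrization and McDiarmid's inequality now show that their training errors converge uniformly to their true errors, almost surely. The selected iterate therefore has error at most $\mathcal R(f_{t_0})+o(1)$.

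**Part 2.** For fair coins, $\bar{\mathcal L}=\ell(0)$ by convexity. If $T_m$ is unsafe, then $d_P(m,\epsilon/\sqrt{T_m})\ge\epsilon$ infinitely often for some $\epsilon>0$. Apply Proposition 9. ∎

### D.2 Proof of Theorem 1

Statement 1 implies statement 2 by Theorem 2. For the distributions in statement 3, the risk $\mathcal L$ is minimized by a multiple of the weak learner, so $\mathcal H$ is rich. Thus statement 2 implies statement 3. Suppose now that statement 1 fails. Take $Q$, $\delta$ and $\gamma_m$ from Proposition 10, and let $m\to\infty$ along its sample sizes.

**Choosing the time.** Take $\Lambda$ and $\xi_0$ from Lemma 7 with $r=1/4$. That lemma remains valid when $\xi_0$ is decreased, so assume $\xi_0<\min(\delta,1)$. Let $T$ be the largest integer with
$$d_Q(m,\xi_0/\sqrt{2T})\le\xi_0.$$
By (3), any fixed integer qualifies for large $m$. By Proposition 10, any qualifying integer has $2T<\gamma_m^{-2}$. So $T$ is well defined, $T\to\infty$, and $T=o(S_m)$. In particular, $T=o(m^2)$.

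Maximality gives $d_Q(m,\xi_0/(2\sqrt T))>\xi_0$. Let $\xi_1$ be the constant of Proposition 9 for $\epsilon=\xi_0/2$.

Fix $h_0\in\mathcal H$. Let $y=h_0(x)$ with probability $(1+\theta)/2$, where $0<\theta\le\min(\xi_1,1/2)$ is chosen below. Then $\mathcal R_\star\ge1/4$. None of $\Lambda,\xi_0,\xi_1,T$ depends on $\theta$.

By (2), there is a deterministic $t\in[T,2T)$ with $\mathbb E\,g(f_t)^2\le G^2/T$. Write $f=f_t$. Lemma 7, Proposition 9 and Markov's inequality show that, with probability at least $3/4-o(1)$,
$$f\in\mathcal F(\Lambda G\sqrt{2T}),\qquad \widehat{\mathcal L}(f)\le\ell(0)-\xi_1,\qquad g(f)\le\frac{2G}{\sqrt T}.\tag{8}$$

**Many examples are on the wrong side.** Put $z=-yf$, $u=h_0f$, and $a_\pm=\widehat{\mathbb E}\min(u_\pm,1)$. With $C_1=\max(\ell(0),\ell'(0))$, we have $\ell(0)-\ell(z)\le C_1\min(|z|,1)$. Hence
$$a_++a_-\ge\xi_1/C_1.\tag{9}$$

By (8), $\widehat{\mathbb E}\,z\ell'(z)\le3\Lambda G^2$. Convexity gives $z\ell'(z)\ge-\ell(0)$. So for every $M>0$,
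$$\widehat{\mathbb E}\,\ell'(z)\mathbf 1[z>M]\le C_2/M,\qquad C_2:=3\Lambda G^2+\ell(0).$$

The quantity $\chi=yh_0\,(\ell'(0)-\ell'(z))$ has the sign of $u$. For a constant $C_M$ depending only on $\ell$ and $M$, it satisfies
$$\omega\min(|u|,1)\le|\chi|\le C_M\min(|u|,1)+\ell'(z)\mathbf 1[z>M].$$
Also $\widehat{\mathbb E}\chi\le\ell'(0)\widehat{\mathbb E}\,yh_0+g(f)$. Outside an event of probability $o(1)$, this is at most $2\ell'(0)\theta$. Therefore
$$\omega a_+-C_Ma_--C_2/M\le2\ell'(0)\theta.$$
Together with (9), this gives
$$(\omega+C_M)\,a_-\ge\frac{\omega\xi_1}{C_1}-\frac{C_2}M-2\ell'(0)\theta.$$
Fix $M$ large and then $\theta$ small. Then $a_-\ge2\xi_2$ for a constant $\xi_2>0$. So at least $\xi_2m$ examples have $u\le-\xi_2$.

**These mistakes generalize.** Generate each example by choosing a uniform index $v\in[m]$ and drawing from $Q_v$. Let $N_v$ count the examples with index $v$. Since $\mathbb E\sum_vN_v^2\le2m$, this sum is at most $8m$ with probability at least $3/4$. By Cauchy–Schwarz, the examples with $u\le-\xi_2$ then occupy at least $\xi_2^2m/8$ indices.

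Draw a fresh point $x'_v$ from each $Q_v$, and group it with the examples of index $v$. By Proposition 10, with probability $1-o(1)$ every weak learner, including $h_0$, is constant on all but $V$ groups. By (8), the oscillations of $f$ over the groups then sum to at most
$$2V\Lambda G\sqrt{2T}=o(m).$$
So only $o(m)$ groups contain both a point with $u\le-\xi_2$ and a point with $u\ge0$.

Altogether, with probability at least $1/2-o(1)$, at least $(\xi_2^2/8-o(1))m$ of the fresh points have $u<0$. These points are independent of $f$, and $Q$ is the average of their laws. Hence $\mathbb E\,Q(u<0)\ge\xi_2^2/20$ for large $m$, and
$$\mathbb E\,\mathcal R(f_t)-\mathcal R_\star\ge\theta\,\mathbb E\,Q(u<0)\ge\theta\xi_2^2/20.$$

Set $T_m=t$ at these sample sizes and $T_m=\lceil\sqrt{S_m}\rceil$ at all others. This is a horizon of order $o(S_m)$ at which statement 3 fails. ∎
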